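# Trusting the Dependence Probabilities of Component Classifiers: Sharp Error Bounds and an Optimal Correction for the Ideal Ensemble Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Bektas and Can choose the size of an ensemble so that its votes span the space of $m$ class labels with probability $1-\delta$. They compute this size from measured dependence probabilities $p_1,\dots,p_{m-1}$. We ask what these measurements guarantee when the component classifiers are drawn independently from a common distribution. We show that the formula is exact only for two kinds of votes in general position. When the measurements are pooled over a data stream, the calculated size can be too small by a factor arbitrarily close to $1/\delta$, and by no more. When all instances share one vote distribution, the worst-case factor is

$$(1+o(1))\left(\frac1{\sqrt m}+\sqrt{\frac{\ln\ln(1/\delta)}{\ln(1/\delta)}}\right)^{-2}$$

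as $\delta\to0$, uniformly in $m$. For this case we give a corrected size that uses the same measurements, is always sufficient, and is asymptotically optimal among monotone rules. The main tool is a new variance inequality for the time that random vectors need to span a space. It involves only the mean time and the mean duration of the last step.

## 1 Introduction

Every component of an online ensemble has to be stored, trained and queried for as long as the stream lasts. A rule that says in advance how many components are enough is therefore valuable, provided that it can be trusted.

Several such rules exist. Hernández-Lobato et al. ask when a finite ensemble agrees with an infinite one [3]. Lopes bounds the fluctuations of the error rate of a randomized ensemble [4]. Bonab and Can recommend as many classifiers as class labels [5]. Bektas and Can observe that votes may be linearly dependent, and they refine this recommendation [1, 2]. They measure how often a new vote falls into the current $k$-dimensional span, and insert these frequencies $p_k$ into a formula for the probability of full rank.

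Their formula is correct if the chance of a dependent vote is determined by the dimension of the span. In general this chance depends on the span itself, and the measured $p_k$ is an average over many subspaces. To our knowledge, the effect of this averaging has not been studied.

This study makes four contributions. (1) It determines when the formula is exact and in which direction it errs (Theorem 1). (2) It proves a variance inequality for the number of votes needed to reach full rank (Theorem 3). (3) It derives a guaranteed ensemble size from the same $p_k$ and proves its asymptotic optimality (Theorems 4 and 5). (4) It finds the worst-case error of the calculated size, both for general streams and for a single vote distribution (Theorems 2 and 6). Section 2 reviews earlier work and fixes the model. Throughout, "enough classifiers" refers to reaching full rank, and we make no claim about prediction accuracy.

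## 2 Related Works

The geometric framework is due to Wu and Crestani [6] and was brought to ensembles by Bonab and Can [5]. The sequel [2] to [1] states explicitly that the dependence probability is assumed to be a function of the dimension alone. We use instead the usual model of bagging and random forests, in which the classifiers are independent and identically distributed given the training data [3, 4].

The time $T$ at which random vectors span a space also appears in other fields. Its mean over finite fields is the coverage depth of a code [7]. Margulis [8] and Tillich and Zémor [9] prove sharp thresholds in terms of edge connectivity or minimum distance. In our setting these parameters correspond to the largest mass $\rho$ of a hyperplane. Aldous's martingale and coupling argument [10] gives $\operatorname{Var}T\le \mathbb ET\cdot\rho/(1-\rho)$. However, $\rho$ is not among the measured quantities.

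Closest to our Theorem 3 is a second paper of Aldous, on percolation [11]. It bounds $\operatorname{Var}T/(\mathbb ET)^2$ by a function of the relative mean gap $x$ between two nested hitting times. That function tends to zero but is at least $2\sqrt x$. We use his martingale and coupling, and obtain for spanning times a bound that is linear in the gap. The linear rate is what gives the sharp constants in Theorems 5 and 6.

**Table 1: Definition of Symbols**

| Symbol | Definition |
|---|---|
| $m\ge2$ | Number of class labels |
| $S_i$ | Vote of the $i$th classifier, a point of the probability simplex $\Delta\subset\mathbb R^m$ |
| $T_k$, $F_k$ | First time the votes have rank $k$, and their span at that time ($T_0=0$) |
| $T=T_m$ | Number of votes needed for full rank |
| $\tau_k=T_{k+1}-T_k$ | Number of votes examined at rank $k$ |
| $p_k$, $c_k=p_k/(1-p_k)$ | Dependence probability at rank $k$, and its odds |
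| $c$, $M$, $R$ | $c=c_{m-1}$, $\;M=m+\sum_{k=1}^{m-1}c_k$, $\;R=M/c$ |
| $\delta$, $L$ | Allowed failure probability, and $L=\ln(1/\delta)$ |
| $N$, $N^*$ | True and calculated ensemble sizes |
| $u$ | Uniform distribution on $\Delta$ |
| $\xi_1,\xi_2,\dots$ | Independent exponential variables of mean 1 |

All subspaces are linear. A *vote law* is a probability measure on $\Delta$ that gives every hyperplane mass less than 1. In a *stream*, an instance $I$ is drawn at random, and given $I$ the votes are independent with vote law $\mu_I$. We assume $\mathbb ET<\infty$. The stream is *homogeneous* if all $\mu_I$ equal one law $\mu$. In that case $T$ has all moments, because each block of $m$ votes is a basis with positive probability.

Algorithm 1 of [1] divides the number of dependent votes at rank $k$ by the number of votes examined there. An instance followed to full rank adds $\tau_k-1$ and $\tau_k$ to these two counters. We ignore estimation error and set

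$$p_k=\frac{\mathbb E\tau_k-1}{\mathbb E\tau_k}.$$

The formula in Theorem 2 of [1] is $\mathbb P(T^*\le n)$, where

$$T^*=m+X_1+\dots+X_{m-1}$$

and the $X_k$ are independent with $\mathbb P(X_k\ge j)=p_k^{\,j}$. The two sizes to be compared are

$$N=\min\{n:\mathbb P(T>n)\le\delta\},\qquad N^*=\min\{n:\mathbb P(T^*>n)\le\delta\}.$$

## 3 A Basis to Understand the Effect of Averaging

The averages $p_k$ can hide two kinds of rare events:

- The stream may contain a few instances on which the classifiers nearly always agree.
- On a single instance, a heavy hyperplane may be visited rarely but be slow to leave.

Given $I$ and the chain $F_1\subset\dots\subset F_{m-1}$, the variables $\tau_k-1$ are independent and geometric, with means

$$C_k=\frac{\mu_I(F_k)}{1-\mu_I(F_k)}.$$

This holds because the time of the first vote outside a subspace is independent of its value. Hence $c_k=\mathbb EC_k$, $c_1\le\dots\le c_{m-1}$, and $\mathbb ET=\mathbb ET^*=M$. Theorem 1 compares the two distributions beyond their means.

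***Theorem 1:*** For every stream and every $n$,

$$\mathbb E(T-n)^+\ge\mathbb E(T^*-n)^+.$$

Moreover, $T$ and $T^*$ have the same distribution if and only if one of the following holds.

(a) Almost every $\mu_I$ gives mass zero to all proper subspaces. Then $p_k=0$.

(b) For one integer $q\ge m$, almost every $\mu_I$ is uniform on $q$ votes, any $m$ of which are linearly independent. Then $p_k=k/q$.

*Proof:* A Poisson variable with random mean $C\xi_1$, where $C$ is constant, is geometric with mean $C$. Therefore, in distribution,

$$T=m+\operatorname{Poisson}\Big(\sum_kC_k\xi_k\Big),\qquad T^*=m+\operatorname{Poisson}\Big(\sum_kc_k\xi_k\Big),\tag{1}$$

with the $\xi_k$ independent of the $C_k$. The function $x\mapsto\mathbb E(m+\operatorname{Poisson}(x)-n)^+$ is convex, since its second derivative is the mean of a nonnegative second difference. Jensen's inequality, given the $\xi_k$, proves the first claim.

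Conditioning on the $C_k$ gives

$$\operatorname{Var}T-\operatorname{Var}T^*=\sum_k\operatorname{Var}C_k+\operatorname{Var}\sum_kC_k.$$

So the distributions agree exactly when $\mu_I(F_k)=p_k$ almost surely for all $k$. This holds in cases (a) and (b).

Conversely, fix a law $\mu$ with this property. Put $p_m=1$, and let $r$ be the first index with $p_r>0$. The first $r$ votes are almost surely linearly independent, so every subspace of dimension less than $r$ has mass zero. If $r=m$, we are in case (a).

Suppose $r<m$. Distinct $r$-dimensional subspaces meet in null sets, so only countably many have positive mass. Such a subspace $G$ equals $F_r$ with probability $\mu(G)^r>0$, and hence $\mu(G)=p_r$. If there are $q$ of them, then $qp_r\le1$ and $qp_r^{\,r}=1$. Since $p_r<1$, this forces $r=1$, and $\mu$ is uniform on $q$ votes.

For $k<m$, every $k$-dimensional subspace spanned by these votes occurs as $F_k$ with positive probability, so it contains exactly $qp_k$ of them. We show by induction that $qp_k=k$. Assume this up to $k\le m-2$, and take the quotient by the span of $k-1$ independent votes. The remaining votes become distinct points that span a real projective space of dimension $m-k\ge2$. By the Sylvester–Gallai theorem, a finite noncollinear set in such a space has a line through exactly two of its points. The preimage of this line is a spanned subspace of dimension $k+1$ containing exactly $k+1$ votes. This completes the induction, and $q=1/p_1$ does not depend on the instance. ∎

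*Discussion:* In matroid language, the last step says that real perfect matroid designs are uniform, which is probably folklore. Outside cases (a) and (b), the formula has the right mean and too little spread. The next theorem measures the damage when instances differ. If $c=0$ then $T=T^*=m$, so from now on we assume $c>0$.

***Theorem 2:*** Let $\delta<1/(2e)$. The supremum of $N/N^*$ over all $m$ and all streams is exactly $1/\delta$.

*Proof:* Markov's inequality for $T-m$ gives

$$N\le m+(M-m)/\delta\le(M-1)/\delta.$$

We use two published facts. A real variable with a log-concave density is at least its mean with probability at least $1/e$ [12]. An integer mean of a Poisson variable is also a median [13]. The sum $\sum c_k\xi_k$ is log-concave with mean $M-m$, so (1) gives $\mathbb P(T^*\ge\lfloor M\rfloor)\ge1/(2e)>\delta$. Thus $N^*\ge\lfloor M\rfloor>M-1$, and $N\le N^*/\delta$.

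For the lower bound, fix $\theta\in(\delta,1)$ and a vote $v$. Let $\mu_g$ put mass $1-g$ on $v$ and spread mass $g$ according to $u$. Let $\mu_I=\mu_g$ with probability $\theta$, and $\mu_I=u$ otherwise. Write $\Gamma=\xi_1+\dots+\xi_{m-1}$.

As $g\to0$ we have $gc_k\to\theta$, so $gT^*$ converges in distribution to $\theta\Gamma$. The limit of $gT$ is $\Gamma$ with probability $\theta$ and $0$ otherwise. Given $\varepsilon\in(0,1)$, choose $m$ so large that

$$\mathbb P(\Gamma>(1-\varepsilon)m)>\delta/\theta,\qquad \mathbb P(\Gamma>(1+\varepsilon)m)<\delta.$$

For small $g$ we get $gN\ge(1-\varepsilon)m$ and $gN^*\le\theta(1+\varepsilon)m$. Let $\varepsilon\to0$ and $\theta\to\delta$. ∎

*Discussion:* At the target probability 0.999 used in [1], pooling can cost a factor of nearly 1000. It is therefore better to measure the $p_k$ separately for each vote law. The remaining theorems concern homogeneous streams, and they apply to each instance of a general stream. We first show that the last dependence probability limits the spread of $T$.

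***Theorem 3:*** For every homogeneous stream,

$$\operatorname{Var}T+\operatorname{Var}T_{m-1}\le c\,(2M-c-1).\tag{2}$$

In particular, each of the two variances is at most $2cM=2M^2/R$.

*Proof:* Write $C=C_{m-1}$. Let $\mathbb E_F$ refer to the process whose span starts at the subspace $F$. Put $h(F)=\mathbb E_FT$ and

$$d(F,v)=h(F)-h(F+\mathbb Rv).$$

For proper $F$, conditioning on the first vote gives $\int d(F,v)\,\mu(dv)=1$.

Run the processes from $F$ and from $F+\mathbb Rv$ with the same votes. The second reaches full rank no later than the first does, and no earlier than the first reaches a hyperplane. Hence $0\le d(F,v)\le1+\mathbb E_FC$, and

$$\int(d(F,v)-1)^2\mu(dv)=\int d(F,v)^2\mu(dv)-1\le\mathbb E_FC.$$

Let $Z_n$ be the span of the first $n$ votes. The martingale $\mathbb E[T\mid S_1,\dots,S_n]=\min(n,T)+h(Z_n)$ has increments $\mathbf 1_{\{n<T\}}(1-d(Z_n,S_{n+1}))$. Summing their variances,

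$$\operatorname{Var}T\le\sum_{n\ge0}\mathbb E\big[\mathbf 1_{\{n<T\}}\mathbb E[C\mid S_1,\dots,S_n]\big]=\mathbb E[TC].\tag{3}$$

The right side can be evaluated exactly. Write $U=T_{m-1}$ and $\tau=T-U$. Given the votes up to time $U$, the means of $\tau-1$ and $\tau(\tau-1)$ are $C$ and $2C(1+C)$. So

$$2\,\mathbb E[TC]=\mathbb E\big[2U(\tau-1)+\tau(\tau-1)\big]=\mathbb E\big[T^2-U^2-T-U\big].$$

Since $\mathbb ET=M$ and $\mathbb EU=M-c-1$, this equals $\operatorname{Var}T-\operatorname{Var}U+c(2M-c-1)$. Substituting in (3) gives (2). ∎

*Discussion:* Inequality (2) is asymptotically tight for every $m$. For the law $\mu_g$ above, both sides are asymptotic to $(2m-3)/g^2$ as $g\to0$.

Since $c\le\rho/(1-\rho)$, the bound $2cM$ is never more than twice that of [10], and it can be exponentially smaller. The laws in (6) below with $\rho=1/2$ have $c=2^{1-m}$. The proof works in any matroid, so (2) also holds for the connectivity time of a weighted graph and for coverage depth. We now turn it into a size rule.

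***Theorem 4:*** For every homogeneous stream, every $\delta\in(0,1)$ and every $\varepsilon>0$,

$$N\le N^+:=\left\lceil(1+\varepsilon)M\max\left\{1,\frac{L}{\ln(1+\varepsilon^2R/2)}\right\}\right\rceil.\tag{4}$$

In the other direction, $N^*\le(1+1/L)N+1$.

*Proof:* Let $Q(n)=\mathbb P(T>n)$. We use the Loomis–Whitney inequality for product measures [14]. It says that if $f_1,\dots,f_{n+1}\ge0$ are functions of $n+1$ independent variables, and $f_i$ does not depend on the $i$th variable, then $\mathbb E\prod f_i\le\prod(\mathbb Ef_i^{\,n})^{1/n}$. Let $f_i$ indicate that the first $n+1$ votes, with $S_i$ removed, fail to span. This gives $Q(n+1)\le Q(n)^{(n+1)/n}$, and so

$$Q(n)\le Q(n_0)^{n/n_0}\qquad(n\ge n_0\ge1).\tag{5}$$

This is a discrete form of the increasing failure rate average property from reliability theory [15].

Take $n_0=\lfloor(1+\varepsilon)M\rfloor$. Cantelli's inequality and Theorem 3 give

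$$Q(n_0)\le\frac{\operatorname{Var}T}{\operatorname{Var}T+\varepsilon^2M^2}\le\frac1{1+\varepsilon^2R/2}.$$

By (5), $Q(N^+)\le\delta$.

For the last claim, use $\mathbb P(T^*\ge N^*)>\delta$, Theorem 1 and (5):

$$(N^*-N)\delta\le\mathbb E(T^*-N)^+\le\sum_{j\ge N}Q(j)\le\frac{\delta}{1-e^{-L/N}}\le\delta\Big(1+\frac NL\Big).\qquad∎$$

*Discussion:* For small $\delta$, the calculated size is never much too large. The guaranteed size uses only two summaries, $M$ and $R$, of the $m-1$ measurements. One may suspect that the others would allow a smaller size. Theorem 5 shows that to first order they do not.

*Definition:* For a vote law $\mu$, let $\overline N(\mu,\delta)$ be the largest true size among the vote laws $\nu$ on the same labels with $p_k(\nu)\le p_k(\mu)$ for all $k$. Any size rule that is always sufficient and is nondecreasing in the $p_k$ must return at least $\overline N$ on the measurements of $\mu$.

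***Theorem 5:*** Let $B=M\max\{1,L/\ln R\}$, computed from $\mu$. As $R\to\infty$, uniformly in $m$, $\mu$ and $\delta\le1/2$,

$$(1-o(1))B\le\overline N(\mu,\delta)\le\lceil(1+o(1))B\rceil.$$

*Proof:* Every admissible $\nu$ has $\mathbb ET\le M$ and, by Theorem 3, $\operatorname{Var}T\le2M^2/R$. The proof of (4) needs only these bounds, and $\varepsilon=1/\ln R$ gives the upper estimate.

For $\mu$ itself, Chebyshev's inequality gives $N\ge(1-2/\sqrt R)M$. It remains to construct an admissible $\nu$ with true size at least $(1-o(1))ML/\ln R$. Put $\varepsilon=(\ln R)^{-1/8}$ and $\eta=\varepsilon^4$, and let $R$ be large.

1\) *Mixing with uniform votes.* Let $\sigma$ be any probability measure on $\Delta$. Generate votes from $(1-\theta)\sigma+\theta u$ by tossing independent coins and taking the next unused term of a $\sigma$-sequence or of a $u$-sequence. At any time, let $Y$ be the span of the $\sigma$-votes used, and let $Z$ be the span of all votes used. We claim that almost surely, whenever $Z$ is proper, its mass under the mixture is $(1-\theta)\sigma(Y)$.

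Condition on the coins and the $\sigma$-sequence, and suppose $j$ uniform votes have been used. A uniform vote almost surely avoids any given proper subspace. So if $\dim Y+j\ge m$, then $Z=\mathbb R^m$ almost surely. Otherwise, for each fixed $v\notin Y$, the space $Z+\mathbb Rv$ almost surely has dimension $\dim Y+j+1$, and thus $v\notin Z$. Integrating over $v$ gives $\sigma(Z)=\sigma(Y)$, which proves the claim. Note that $Y$ belongs to the chain of the $\sigma$-sequence and that $\dim Y\le\dim Z$.

2\) *Creating slack in the last probability.* Let $\mu'=(1-\theta)\mu+\theta u$ with $\theta=\eta/(1+c)$, and mark its quantities with primes. By step 1,

$$C'_k\le\frac{(1-\theta)C_k}{1+\theta C_k}.$$

Thus $c_k'\le c_k$, and by concavity $c'\le(1-\theta)c/(1+\theta c)\le c/(1+\eta)$.

Let $J$ count the uniform votes among the first $\lfloor M\rfloor$ votes. If $T'\le M$, the $\mu$-votes used by time $T'$ have rank at least $m-J$. So in all cases

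$$T'\ge\min\{T_{(m-J)^+},M\}\ge\min\{T,M\}-\big(T-T_{(m-J)^+}\big).$$

Here $J$ is independent of the $\mu$-sequence, $\mathbb EJ\le\theta M$, and every $\tau_k$ has mean at most $1+c$. By Theorem 3, $M'\ge(1-\sqrt{2/R}-\eta)M$.

Put $U=T'_{m-1}$. For large $R$ we obtain $\mathbb E(U+1)=M'-c'\ge(1-\varepsilon)M$. Theorem 3 also gives $\operatorname{Var}U\le2M^2/R$. Hence the event $A=\{U+1\le(1-2\varepsilon)M\}$ has probability at most $2/(\varepsilon^2R)$.

3\) *Flattening the votes.* Let $H=\{x:x_m=0\}$, and let $\pi$ be an $m\times m$ matrix with independent columns uniform on $\Delta\cap H$. It maps votes to votes in $H$.

Any fixed set of at most $m-1$ linearly independent votes almost surely has linearly independent images. Indeed, the Gram determinant of the images is a polynomial on the affine space of matrices with zero last row and unit column sums, and $\pi$ has a density on this space. To see that the polynomial is nonzero, extend the set to a basis of votes and send that basis to $e_1,\dots,e_{m-1},e_1$.

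By Fubini's theorem we can fix a $\pi$ that almost surely has this property for all such subsets of the $\mu'$-sequence. Let $\sigma$ be the image of $\mu'$ under $\pi$. The image sequence has the same times $T_1',\dots,T'_{m-1}$. So it spans $H$ at time $U$, and $\mathbb EC_k(\sigma)=c_k'$ for $k\le m-2$.

4\) *Hiding a heavy hyperplane.* Define

$$\lambda=(1+4\varepsilon)\frac{\ln R}M,\qquad\nu=e^{-\lambda}\sigma+(1-e^{-\lambda})u.$$

By step 1, $c_k(\nu)\le c'_k\le c_k$ for $k\le m-2$. At rank $m-1$ there are two possibilities. If $Y\ne H$, then $C_{m-1}(\nu)\le C_{m-2}(\sigma)$, where $C_0=0$. If $Y=H$, then the first $U$ coins all chose $\sigma$, and $C_{m-1}(\nu)=1/(e^\lambda-1)$. Since $c'_{m-2}\le c'$,

$$c(\nu)\le\frac c{1+\eta}+\mathbb E\,\frac{e^{-\lambda U}}{e^\lambda-1}.$$

On $A$, the last fraction is at most $1/\lambda\le\varepsilon^8M$. Off $A$, it is at most

$$e^{-\lambda(U+1)}(1+1/\lambda)\le R^{-(1+4\varepsilon)(1-2\varepsilon)}M\le R^{-1-\varepsilon}M,$$

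once $\varepsilon\le1/8$. Its mean is therefore at most $c(2\varepsilon^6+R^{-\varepsilon})$. For large $R$ this is below $c\eta/(1+\eta)$, so $c(\nu)\le c$ and $\nu$ is admissible.

Finally, $n$ votes from $\nu$ all lie in $H$ with probability $e^{-\lambda n}$. So the true size of $\nu$ is at least $L/\lambda=(1-o(1))ML/\ln R$. ∎

*Discussion:* The behavior changes at $\delta=1/R$. For larger $\delta$, about $M$ classifiers are necessary and sufficient. Beyond that point, each further $M$ classifiers are only guaranteed to divide the failure probability by $R^{1+o(1)}$. We can now find the largest possible error of $N^*$.

***Theorem 6:*** Let $K(m,\delta)$ be the supremum of $N/N^*$ over homogeneous streams with $m$ labels, and let

$$\kappa=\left(\frac1{\sqrt m}+\sqrt{\frac{\ln L}L}\right)^{-2}.$$

Then $K(m,\delta)/\kappa\to1$ as $\delta\to0$, uniformly in $m\ge2$. Moreover, $K(m,\delta)\ge\kappa/(1+4/\ln L)$ whenever $L\ge4$.

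*Proof:* Write $\ell=\ln(1/p_{m-1})=\ln(1+1/c)$.

*Lower bound.* Let $u_H$ be uniform on $\Delta\cap H$, with $H$ as above, and consider

$$\nu_\rho=\rho\,u_H+(1-\rho)u.\tag{6}$$

Here $p_k=0$ for $k\le m-2$. The hyperplane $F_{m-1}$ equals $H$ with probability $\rho^{m-1}$ and otherwise has mass zero. So

$$c=\frac{\rho^m}{1-\rho},\qquad N^*=m-1+\Big\lceil\frac L\ell\Big\rceil,\qquad N=\max\Big\{m,\Big\lceil\frac L{\ln(1/\rho)}\Big\rceil\Big\}.\tag{7}$$

Take $s=\sqrt{L\ln L/m}$, $x=\ln L+s$ and $\rho=e^{-x/m}$. Then

$$\frac1\kappa=\frac{x^2}{L\ln L}=\frac xL+\frac x{ms},\qquad\frac1c\ge\frac{Le^sx}{m+x}\ge\frac{e^s}2\min\{s^2,L\}.$$

Let $L\ge4$. If $s\ge2$, this gives $\ell\ge s$. If $s<2$, it gives $\ell\ge\ln(1+s^2/2)\ge s^2/4$. In both cases $1/\ell\le1/s+4/s^2$, and

$$\frac{N^*}N\le\frac xL+\frac x{m\ell}\le\frac1\kappa+\frac{4x}{L\ln L}\le\frac1\kappa\Big(1+\frac4{\ln L}\Big).$$

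*Upper bound.* Since $T^*\ge m+X_{m-1}$, we always have

$$N^*\ge m-1+L/\ell.\tag{8}$$

Take any sequence of triples $(m,\mu,\delta)$ with $\delta\to0$. It suffices to show that $N/N^*\le(1+o(1))\kappa$ along a subsequence. There are three cases.

1\) *$m$ is constant.* Then $\kappa\to m$. We first show that every hyperplane $G$ satisfies

$$\mu(G)^m\le p_{m-1}.\tag{9}$$

Put $a=\mu(G)$. We claim that $\mathbb E_F[1-\mu(F_{m-1})]\le1-a^{m-k}$ for every $k$-dimensional $F\subseteq G$. This is an equality for $k=m-1$, and we use downward induction. Let $b=1-\mu(F)$. With probability $(1-a)/b$, the first vote outside $F$ is also outside $G$, and we use $1-\mu(F_{m-1})\le b$. With the remaining probability, which is at most $a$, the induction hypothesis applies. The total is at most $1-a+a(1-a^{m-k-1})=1-a^{m-k}$.

Taking $k=0$ gives $\mathbb E\mu(F_{m-1})\ge a^m$. Jensen's inequality applied to $1/(1-p_{m-1})=\mathbb E[1/(1-\mu(F_{m-1}))]$ now proves (9).

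By (9), every proper subspace has mass at most $e^{-\ell/m}$. So $T$ is stochastically at most $m+(m/\ell)(\xi_1+\dots+\xi_{m-1})$. For fixed $m$, the upper $\delta$-quantile of $\xi_1+\dots+\xi_{m-1}$ is $(1+o(1))L$. Using (8),

$$N\le m+(1+o(1))mL/\ell\le(1+o(1))\,mN^*.$$

2\) *$m\to\infty$ and $R$ is bounded.* Then $\kappa\to\infty$. Since $R>1$, Theorem 4 with $\varepsilon=2$ gives $N\le3ML+1$. By (8), $N^*\ge L/\ell\ge cL$. So $N/N^*\le3R+1$ is bounded.

3\) *$m\to\infty$ and $R\to\infty$.* Again $\kappa\to\infty$. The variable $T^*-X_{m-1}$ has mean $M-c$ and variance at most $cM=M^2/R$. So it exceeds some integer $n_1=(1-o(1))M$ with probability at least $1/2$. It follows that $\mathbb P(T^*>n_1+j)\ge e^{-j\ell}/2$ for $j\ge0$, and

$$N^*\ge(1-o(1))(M+L/\ell).$$

Theorem 5 gives $N\le(1+o(1))M\max\{1,L/\ln R\}$, where the rounding is absorbed because $M\to\infty$. If $L\le\ln R$ along a subsequence, the ratio is bounded there. Otherwise, with $y=M\ell$,

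$$\frac{N^*}N\ge(1-o(1))\,\ln R\,\Big(\frac1L+\frac1y\Big).\tag{10}$$

Here $y\to\infty$, because $y\ge R\ln2$ if $c\ge1$, and $y\ge m\ln2$ if $c<1$.

Let $z=\ell(1+c)$. Then $z\le\ell+1$, and $y\le mz$ because $M\le m(1+c)$. Fix $\varepsilon\in(0,1)$. Using $\varepsilon z\le e^{\varepsilon z-1}$,

$$R=\frac{ye^\ell}z\ge\frac{ye^{z-1}}z\ge\varepsilon y\,e^{(1-\varepsilon)y/m}.$$

So (10) gives $N^*/N\ge(1-\varepsilon-o(1))f$, where

$$f=\Big(\ln y+\frac ym\Big)\Big(\frac1L+\frac1y\Big).$$

If $y\ge L^{1-\varepsilon}$, the Cauchy–Schwarz inequality gives $f\ge(\sqrt{\ln y/L}+1/\sqrt m)^2\ge(1-\varepsilon)/\kappa$. If $y<L^{1-\varepsilon}$, then eventually

$$f\ge\frac1m+L^{\varepsilon-1}\ge\frac1m+\frac{\ln L}{\varepsilon L}\ge\frac{1-\varepsilon}\kappa,$$

by the inequality $(\alpha+\beta)^2\le\alpha^2/(1-\varepsilon)+\beta^2/\varepsilon$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

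*Discussion:* For a fixed number of labels, the worst-case factor tends to exactly $m$. When the number of labels is unrestricted, it is asymptotic to $\ln(1/\delta)/\ln\ln(1/\delta)$. In every regime, one hidden hyperplane is asymptotically the worst case.

## 4 Numerical Examples

### 4.1 Setup

Theorems 5 and 6 are asymptotic, so we also evaluate the family (6) at $\delta=0.001$. In this family, a fraction $\rho$ of the classifiers give score zero to one label, as may happen when that label is absent from their training samples. The entries come from (7) and from (4) with $\varepsilon=2$. No simulation or dataset is involved.

### 4.2 Results

**Table 2: Calculated, true and guaranteed sizes for target probability 0.999**

| $m$ | $\rho$ | $p_{m-1}$ | Calculated $N^*$ | Failure probability at $N^*$ | True $N$ | Guaranteed $N^+$ |
|---:|---:|---:|---:|---:|---:|---:|
| 2 | 0.30 | 0.114 | 5 | 0.0024 | 6 | 13 |
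| 4 | 0.60 | 0.245 | 8 | 0.017 | 14 | 27 |
| 8 | 0.75 | 0.286 | 13 | 0.024 | 25 | 47 |
| 16 | 0.85 | 0.331 | 22 | 0.028 | 43 | 82 |
| 100 | 0.98 | 0.869 | 149 | 0.049 | 342 | 632 |

The error is already visible at the label counts used in [1]. With 16 labels, the calculated ensemble has about half the required size and fails 28 times as often as intended. The guaranteed size is about twice the true size in these examples, where $R$ is below 35 and far from the asymptotic regime.

## 5 Conclusion & Future Work

We determined what measured dependence probabilities say about ensemble size for independently drawn classifiers. They give the mean time to full rank exactly. For a single vote law they also control its variance, and they support an asymptotically optimal guaranteed size of about $M\max\{1,\ln(1/\delta)/\ln R\}$. The size calculated in [1] can fall short by the factor in Theorem 6 for a single law, and by nearly $1/\delta$ after pooling.

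We treated the $p_k$ as known. In practice they are estimated from a finite pool of classifiers, in which some instances never reach full rank, and a guarantee that accounts for this would be useful. The exact value of $K(m,\delta)$ at a fixed $\delta$ also remains open.

## References

[1] E. Bektas and F. Can. Leveraging linear independence of component classifiers: Optimizing size and prediction accuracy for online ensembles. arXiv:2308.14175, 2023.

[2] E. Bektas and F. Can. Ensemble performance through the lens of linear independence of classifier votes in data streams. arXiv:2511.21465, 2025.

[3] D. Hernández-Lobato, G. Martínez-Muñoz and A. Suárez. How large should ensembles of classifiers be? *Pattern Recognition* 46, 2013.

[4] M. E. Lopes. Estimating a sharp convergence bound for randomized ensembles. arXiv:1303.0727.

[5] H. Bonab and F. Can. Less is more: A comprehensive framework for the number of components of ensemble classifiers. arXiv:1709.02925.

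[6] S. Wu and F. Crestani. A geometric framework for data fusion in information retrieval. *Information Systems* 50, 2015.

[7] M. Bertuzzo, A. Ravagnani and E. Yaakobi. The DNA coverage depth problem: Duality, weight distributions, and applications. arXiv:2603.06489, 2026.

[8] G. A. Margulis. Probabilistic characteristics of graphs with large connectivity. *Problemy Peredachi Informatsii* 10, 1974.

[9] J.-P. Tillich and G. Zémor. Discrete isoperimetric inequalities and the probability of a decoding error. *Combinatorics, Probability and Computing* 9, 2000.

[10] D. J. Aldous. Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. arXiv:1604.06418, 2016.

[11] D. J. Aldous. The incipient giant component in bond percolation on general finite weighted graphs. arXiv:1604.06741, 2016.

[12] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.

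[13] K. P. Choi. On the medians of gamma distributions and an equation of Ramanujan. *Proceedings of the American Mathematical Society* 121, 1994.

[14] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20, 1992.

[15] Z. W. Birnbaum, J. D. Esary and A. W. Marshall. A stochastic characterization of wear-out for components and systems. *Annals of Mathematical Statistics* 37, 1966.
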